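# How Far Lead-Time Quotations Reverse Naor's Inequality: Sharp Asymptotic Bounds for Dynamic Quotes and, in Overload, for a Single Quote

Claude

*Autonomous unpublished manuscript*

## Abstract

Benioudakis, Burnetas and Ioannou (2021) study an observable M/M/1 Make-To-Order system in which risk-averse (CARA) customers pay a fixed fee and are compensated at a fixed rate for delay beyond a quoted lead-time. In their experiments, a profit-maximizing provider may let a few more customers queue than a social optimizer would, which reverses Naor's ordering. We determine how large this reversal can be.

Fix the load $\rho$ and let the other parameters vary, subject to the socially optimal balking threshold being at most $N$. Under dynamic quotes, the largest profit-maximizing threshold is asymptotic to $\Gamma(\rho)N$ as $N\to\infty$. The factor $\Gamma(\rho)$ equals $1+\rho$ for $\rho<1$ and $\sqrt2$ for $\rho=1$. For $\rho>1$ it is an explicit function that grows like $\ln\rho/\ln\ln\rho$. Under a single quote and $\rho>1$, the reversal is exponential: the largest profit-maximizing threshold is asymptotic to $\rho^{N+1}/((\rho-1)t)$, where $t>1$ solves $t-1-\ln t=\ln\rho$. Both overload effects require risk aversion. With risk-neutral customers and $\rho>1$, the provider's threshold exceeds the social one by at most a constant depending on $\rho$.

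## 1 Introduction

A Make-To-Order firm that cannot change its list price can still attract customers who dislike waiting, by quoting a lead-time and paying for any lateness. The shorter the quote, the longer the queue that a customer is willing to join. A quotation policy is therefore also an admission policy, and one may ask whether the firm chooses it as society would wish.

When the instrument is a toll, Naor (1969) showed that a monopolist keeps the queue no longer than is socially optimal. Benioudakis, Burnetas and Ioannou (2021), henceforth BBI, found that lead-time quotations can reverse this ordering. In their tables the provider's threshold exceeds the social one by up to three places, and single and dynamic quotes give similar outcomes. This leaves two questions. How much longer can the provider's queue be? Does the answer depend on the class of quotation policies?

We answer both questions in the BBI model, where the fee and the compensation rate are given and the decision maker chooses only the quotes. Fix $\rho$. Let $F(N)$ be the largest profit-maximizing threshold under dynamic quotes, over all instances whose socially optimal threshold is at most $N$. Define $F_c(N)$ in the same way when both decision makers use a single quote. We prove that, as $N\to\infty$,

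$$
F(N)\sim\Gamma(\rho)N\quad(\rho>0),\qquad\qquad F_c(N)\sim\frac{\rho^{N+1}}{(\rho-1)t}\quad(\rho>1).
$$

Each result combines an explicit family of examples with a matching upper bound. The upper bounds are uniform in the service value, the fee, the compensation rate and the degree of risk aversion. When $\rho>1$, the mean number in the system is within $1/(\rho-1)$ of the threshold, so the results also describe actual congestion.

The exponential gap needs no fine tuning. It appears, as the service value grows, in every overloaded system with $r(c-l)<\mu<rc$. Here $r$ is the risk aversion coefficient, $c$ the waiting cost, $l$ the compensation rate and $\mu$ the service rate. In this range customers join only if they are compensated. Three of the four optimal thresholds then grow linearly in the service value, while the socially optimal single-quote threshold grows logarithmically.

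Section 2 reviews related work. Section 3 describes the model and gives the basic estimates. Section 4 contains the two main theorems, Section 5 examines the role of risk aversion, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Naor's ordering was extended to several servers by Knudsen (1972). Hassin and Snitkovsky (2020) give general conditions under which it holds, together with examples in which it fails. With state-dependent prices and identical risk-neutral customers, the monopolist's threshold is socially optimal (Chen and Frank, 2001). Borgs et al. (2014) compute that threshold and its growth in the service value. Gilboa-Freedman, Hassin and Kerner (2014) study the price of anarchy in Naor's model and find that it depends sharply on whether the system is overloaded.

Delay compensation for risk-averse customers who do not see the queue is analyzed by Afèche, Baron and Kerner (2013) and by Benioudakis, Burnetas and Ioannou (2019). Static and dynamic prices are compared asymptotically by Kim and Randhawa (2018) and in the worst case by Bergquist and Elmachtoub (2023). Those comparisons concern a single decision maker, whereas ours is between the provider and the social optimizer.

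The closest work is BBI. The model, its reduction to a choice of threshold, the marginal conditions (2) below, and the observation that the ordering can reverse are all theirs. We know of no earlier bound on the size of the reversal in this model. Our tail estimates use the classical method of exponential tilting (see Bahadur and Ranga Rao, 1960).

## 3 Model Description

Customers arrive at rate $\lambda$ to an FCFS M/M/1 queue with service rate $\mu$, and observe its length. A customer who is quoted $d\in[0,\infty]$ and stays for time $X$ has net benefit $y=R-p-cX+l(X-d)^+$ and utility $(1-e^{-ry})/r$. She joins if and only if her expected utility is nonnegative. As in BBI, social benefit is the provider's profit plus the customers' expected utility, per unit time.

We choose units so that $\mu=c=1$. Then $\lambda=\rho$, and $r$ stands for $rc/\mu$. An *instance* is a vector $(R,p,l,r)$ with

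$$
p>0,\qquad m:=R-p>0,\qquad 0<l\le1,\qquad r>0,\qquad b:=r(1-l)<1 .
$$

If $b\ge1$, nobody joins.

We index customers by their *position* $k\ge1$, which is one more than the number they find in the system. The sojourn time $X_k$ has the Gamma$(k,1)$ density $f_k$. Put

$$
h_d(x)=r\big(x-l(x-d)^+\big),\qquad M_k(d)=e^{-rm}Ee^{h_d(X_k)},\qquad L_k(d)=E(X_k-d)^+ .
$$

The expected utility is $B_k(d)=(1-M_k(d))/r$, so the customer joins if and only if $M_k(d)\le1$. Both $M_k(d)$ and $L_k(d)$ are nondecreasing in $k$. In $d$, the first increases and the second decreases.

Let $\beta=-\ln(1-b)$ and $\alpha=-\ln(1-r)$, with $\alpha=\infty$ if $r\ge1$. Then $M_k(0)=e^{k\beta-rm}$ and $M_k(\infty)=e^{k\alpha-rm}$. The feasible thresholds are therefore the integers between

$$
\underline n=\lfloor rm/\alpha\rfloor\qquad\text{and}\qquad \overline n=\lfloor rm/\beta\rfloor\le\infty .
$$

For $1\le k\le\overline n$, let $d_k$ be the largest quote accepted in position $k$. It is infinite for $k\le\underline n$ and solves $M_k(d_k)=1$ otherwise. Define

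$$
\ell_k=lL_k(d_k),\qquad v_k=\sup_{0\le d\le d_k}\{B_k(d)-lL_k(d)\},\qquad \ell_0=v_0=0 .
$$

For $k\ge1$, $\ell_k$ is nondecreasing and $v_k$ is nonincreasing. A single quote $d\ge0$ induces threshold $k$ exactly when $d_{k+1}<d\le d_k$, where $d_0=\infty$ and $d_{\overline n+1}=-1$.

Write $s_k=\sum_{i=0}^k\rho^i$. The optimal profit and social benefit at threshold $k$ are

$$
H(k)=\frac1{s_k}\sum_{i=1}^k\rho^i(p-\ell_i),\qquad Z(k)=\frac1{s_k}\sum_{i=1}^k\rho^i(p+v_i)
$$

under dynamic quotes, and

$$
H_c(k)=\frac1{s_k}\sum_{i=1}^k\rho^i\big(p-lL_i(d_k)\big),\qquad
Z_c(k)=\sup_{d_{k+1}<d\le d_k}\frac1{s_k}\sum_{i=1}^k\rho^i\big(p+B_i(d)-lL_i(d)\big)
$$

under a single quote. We denote maximizers of $H,Z,H_c,Z_c$ by $n_P,n_S,n_{P_c},n_{S_c}$. All results hold however ties are broken.

The first lemma compares the model with a risk-neutral one. Let $\gamma=l+\beta/r\ge1$ and $k^*=m/\gamma$.

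**Lemma 1.** *For $1\le k\le\overline n$:*

*(i) $\gamma(k-k^*)^+\le\ell_k\le\gamma(k-k^*)^++\sqrt k$.*

*(ii) $-\ell_k\le v_k\le\min\{1/r,\ \gamma(k^*-k)\}$.*

*(iii) If $k\le d\le k^*$, then $M_k(d)\le e^{-r(k^*-d)}$. In particular, $d_k\ge k^*$ when $k\le k^*$.*

The second lemma describes long quotes. For $\tau\ge1$ define

$$
J(\tau)=\tau-1-\ln\tau,\qquad \kappa(\tau)=\min_{b\le\theta\le r,\ \theta<1}\{(r-\theta)\tau-\ln(1-\theta)\}.
$$

The minimizer is the point of $[b,r]$ nearest to $1-1/\tau$. Thus $\kappa$ is positive and continuous in $(r,b,\tau)$, and $\beta\le\kappa(\tau)\le\alpha$.

**Lemma 2.** *For $k\ge1$ and $\tau\ge1$,*

$$
\frac{e^{-kJ(\tau)}}{e\tau\sqrt k}\le L_k(k\tau)\le ke^{-kJ(\tau)},\qquad
\frac{e^{k\kappa(\tau)-rm}}{e\tau\sqrt k}\le M_k(k\tau)\le e^{k\kappa(\tau)-rm}.
$$

The third lemma compares different positions and quotes. Let $q_k(d)=M_k(d)/M_{k+1}(d)$.

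**Lemma 3.** *Let $0\le d<\infty$.*

*(i) For $1\le i<j$, $L_i(d)\le(i/j)L_j(d)$. If $d\ge j$, then also $L_i(d)\le e^{-(j-i)^2/(2j)}L_j(d)$.*

*(ii) For $0\le z\le d$, $L_k(d-z)\le e^zL_k(d)$ and $M_k(d-z)\le e^{-(r-1)z}M_k(d)$.*

*(iii) The ratios satisfy*

$$
\frac{k}{d+k/(1-b)}\le q_k(d)\le\min\Big\{1-b,\ (1-r)^++\frac{k+1}d\Big\}.
$$

*If $r>1$, then also $k/q_k(d)\ge d-1/(r-1)$.*

*(iv) $q_{k+1}(d)\le\frac{k+1}kq_k(d)$ and $(\ln q_k)'(d)\ge-q_k(d)$.*

Since $\ell_i\le lL_i(d_j)$ for $i<j$, part (i) also bounds $\ell_i$ in terms of $\ell_j$.

## 4 Profit Maximization vs Social Benefit: Optimal Thresholds

For a fixed load, define the following suprema over all instances:

$$
F(N)=\sup\{n_P:\ n_S\le N\},\qquad F_c(N)=\sup\{n_{P_c}:\ n_{S_c}\le N\}.
$$

When $\rho>1$, we write $\delta=1-1/\rho$ and let $t>1$ solve $J(t)=\ln\rho$.

### 4.1 Dynamic quotation

We begin with the growth of the thresholds in an overloaded system.

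**Proposition 1.** *Fix $\rho>1$, $p$, $l$ and $r$, and let $m\to\infty$. Then*

$$
n_P\sim n_{P_c}\sim\frac{rm}{\kappa(t)} .
$$

*If $\alpha\ge\kappa(t)+\ln\rho$, which always holds when $r\ge1$, then*

$$
n_S\sim\frac{rm}{\kappa(t)+\ln\rho}.
$$

The next lemma finds the risk aversion and compensation rate that separate these two rates the most. For $\tau>1$, let $w(\tau)$ be the positive root of $w=\tau(1-e^{-w})$.

**Lemma 4.** *For every instance and every $\tau>1$,*

$$
\frac{\min\{\alpha,\ \kappa(\tau)+J(\tau)\}}{\kappa(\tau)}\le\frac{w(\tau)}{w(\tau)-J(\tau)} .
$$

*The right side is nondecreasing in $\tau$. For $l=1$ and $r=w(\tau)/\tau$ we have $\alpha=\kappa(\tau)+J(\tau)=w(\tau)$, so equality holds.*

Accordingly, we define

$$
\Gamma(\rho)=
\begin{cases}
1+\rho,&\rho<1,\\[2pt]
\sqrt2,&\rho=1,\\[2pt]
\dfrac{w(t)}{w(t)-\ln\rho},&\rho>1 .
\end{cases}
$$

No joint scaling of the parameters produces a larger factor.

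**Proposition 2.** *Fix $\rho>0$. Along every sequence of instances with $n_P\to\infty$, we have $\liminf n_S/n_P\ge1/\Gamma(\rho)$.*

For $\rho>1$, Proposition 1 and Lemma 4 show that this is tight. Take $l=1$, $r=w(t)/t$, $p=1$ and $m=(1-\varepsilon)tN$. Then $n_S\le N$ for large $N$, and $n_P\sim(1-\varepsilon)\Gamma(\rho)N$. For $\rho\le1$, almost risk-neutral customers attain the bound.

**Proposition 3.** *Fix $\rho\le1$, and let $l=1$, $m=N+1$ and $r=m^{-2}$. For every large integer $N$ there is a fee $p$, with $R=p+m$, such that $n_S=N$ and $n_P\ge(\Gamma(\rho)-o(1))N$.*

Together these results give the first main theorem.

**Theorem 1.** *For every $\rho>0$, $F(N)$ is finite for all $N$, and $F(N)/N\to\Gamma(\rho)$ as $N\to\infty$.*

For example, $\Gamma(2)\approx1.40$, $\Gamma(10)\approx1.90$ and $\Gamma(100)\approx2.52$. As $\rho\to\infty$, we have $t\sim\ln\rho$ and $w(t)=t-o(1)$, so $\Gamma(\rho)\sim\ln\rho/\ln\ln\rho$. Hence no constant factor is valid at all loads.

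### 4.2 Single quotation

By Proposition 1, restricting the provider to one quote does not change the threshold to first order. For the social optimizer, the restriction can change the order of magnitude.

**Proposition 4.** *Fix $\rho>1$, $p$, $l$ and $r>1$, and put $D=rm/(r-1)$. As $m\to\infty$,*

$$
-o(1)\le n_{S_c}-\log_\rho\big(\delta(1+rp)D\big)\le1+o(1).
$$

The reason is that one quote must both insure the admitted customers and deter the next one. For small $k$, a quote that just deters position $k+1$ leaves position $k$ about $k/(rD)$ below the maximal utility $1/r$. This loss is linear in $k$, and it is balanced against an idleness loss of order $\rho^{-k}$. Dynamic quotes separate insurance from deterrence, and at such thresholds they make the first loss exponentially small.

For instance, with $\rho=r=2$ and $l=p=1$, the four thresholds for large $m$ are

$$
n_P\approx n_{P_c}\approx0.429\,m,\qquad n_S\approx0.373\,m,\qquad n_{S_c}=\log_2m+O(1).
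$$

*Remark.* For $d>m$, the derivative of $B_i-lL_i$ is $lE[1-e^{h_d(X_i)-rm};X_i>d]<0$. The relevant quotes in Proposition 4 are asymptotic to $D>m$. The supremum defining $Z_c(n_{S_c})$ is therefore approached at the open end of its interval and is not attained, contrary to Lemma 4 of BBI. This does not affect our results, since every sufficiently near-optimal quote induces a maximizer of $Z_c$.

**Proposition 5.** *Fix $\rho>1$. Along every sequence of instances with $n_{P_c}\to\infty$,*

$$
\limsup\ n_{P_c}\,\rho^{-n_{S_c}}\le\frac1{\delta t}.
$$

To see that the constant is tight, take $l=1$ and $r>1$, so that $\kappa(t)=rt-\ln\rho$. Choose $m$ with $\delta(1+rp)D=(1-\varepsilon)\rho^N$. By Propositions 4 and 1, $n_{S_c}\le N$ for large $N$, and

$$
n_{P_c}\sim\frac{(1-\varepsilon)(r-1)}{(1+rp)(rt-\ln\rho)}\cdot\frac{\rho^N}{\delta}.
$$

The first factor tends to $1/t$ when $\varepsilon,p\to0$ and then $r\to\infty$. This gives the second main theorem.

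**Theorem 2.** *For every $\rho>1$, $F_c(N)$ is finite for all $N$, and as $N\to\infty$,*

$$
F_c(N)\sim\frac{\rho^{N+1}}{(\rho-1)t}.
$$

## 5 Effects of Risk Aversion

Both overload effects disappear for risk-neutral customers, for whom $B_k(d)=m-k+lL_k(d)$.

**Proposition 6.** *With risk-neutral customers and $\rho>1$, we have $Z_c=Z$ and*

$$
\max\{n_P,n_{P_c}\}\le n_S+1+2\log_\rho(1/\delta).
$$

Our estimates also describe the optimal social benefits $S^*=Z(n_S)$ and $S_c^*=Z_c(n_{S_c})$.

**Proposition 7.** *Fix $\rho>1$, $p$, $l$ and $r$, and let $m\to\infty$. Then $S^*\to p+1/r$. Moreover:*

*(i) If $r>1$, then $S_c^*\to p+1/r$, whereas the provider's optimal dynamic policy has social benefit at most $p$.*

*(ii) If $r<1$, then $S_c^*\le p+1/\delta$ for every $m$.*

Thus, in overload, a single quote can differ from dynamic quotes in two ways. When $r>1$, it achieves asymptotically the same social benefit, but with an exponentially shorter queue. When $r$ is small and $m$ is large, it can lose almost all of the social benefit. The near equality of $S_c^*$ and $S^*$ in the experiments of BBI, which use $\rho=5/6$, does not extend uniformly to any load above one.

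The provider gains little from the long queue. In the setting of Proposition 4, the proof shows that a single quote inducing $n_{S_c}$ earns a profit of $p-O(1/m)$, and no policy earns more than $p$. A regulator could therefore shorten the queue from order $m$ to order $\ln m$ at a vanishing cost to the firm.

## 6 Conclusions

With a fixed fee and compensation rate, dynamic quotes reverse Naor's inequality by an asymptotic factor of at most $\Gamma(\rho)$. In an overloaded system, a single quote can reverse it exponentially. Both bounds are tight, including their leading constants.

We have not determined $F_c(N)$ for $\rho\le1$. It also remains open how the results change when each decision maker chooses the fee, or when customer benefit is measured by certainty equivalents instead of expected utility.

## Appendix A

**Proof of Lemma 1.** Write $h_d(x)=bx+rl\min(x,d)$. Both terms are nondecreasing in $x$. Chebyshev's association inequality and Jensen's inequality give the left side of

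$$
r\big(\gamma(k-k^*)-lL_k(d)\big)\le\ln M_k(d)\le k\beta+rld-rm, \tag{1}
$$

and $\min(x,d)\le d$ gives the right side.

For $d\le d_k$ we have $0\le B_k(d)\le-r^{-1}\ln M_k(d)$. The left side of (1) then yields the lower bound in (i) and $v_k\le\gamma(k^*-k)$. The bounds $-\ell_k\le v_k\le1/r$ are immediate.

By the right side of (1), the quote $d=(rm-k\beta)/(rl)\ge0$ is accepted. Its cost is

$$
E\big(l(X_k-k)+\gamma(k-k^*)\big)^+\le\sqrt k+\gamma(k-k^*)^+ .
$$

Finally, for $k\le d\le k^*$, the right side of (1) is at most $r\gamma(d-k^*)\le r(d-k^*)$. ∎

**Proof of Lemma 2.** We use $f_k(k)=k^ke^{-k}/k!\ge1/(e\sqrt k)$, and $f_k(x+z)\ge e^{-z}f_k(x)$ for $x,z\ge0$.

Let $d=k\tau$, and let $\Pi$ be Poisson with mean $d$. By memorylessness, $L_k(d)=E(k-\Pi)^+$. This is at least $P(\Pi=k-1)=f_k(k)e^{-kJ(\tau)}/\tau$. It is at most $kP(X_k>d)\le ke^{-kJ(\tau)}$, by Chernoff's bound.

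Let $\theta$ attain $\kappa(\tau)$, and put

$$
g(x)=\theta x+(r-\theta)d-h_d(x)=(r-\theta)(d-x)^++(\theta-b)(x-d)^+\ge0 .
$$

Tilting by $e^{\theta x}$ gives $M_k(d)=e^{k\kappa(\tau)-rm}Ee^{-G}$, where $G=g(X_k/(1-\theta))$. The upper bound follows.

If $1-1/\tau\ge r$, then $\theta=r$ and $G=0$ on $\{X_k\le k\}$. Hence $Ee^{-G}\ge P(k-1\le X_k\le k)\ge f_k(k)$. Otherwise $\theta=b$ or $\theta=1-1/\tau$. In both cases $G\le(\tau-1)(X_k-k)$ on $\{X_k\ge k\}$, so

$$
Ee^{-G}\ge\int_0^\infty e^{-(\tau-1)z}f_k(k+z)\,dz\ge f_k(k)/\tau .\qquad∎
$$

**Proof of Lemma 3.** (i) Since $(k+1-\Pi)^+\ge\frac{k+1}k(k-\Pi)^+$, we have $L_{k+1}\ge\frac{k+1}kL_k$. Since $f_{k+1}(x)=xf_k(x)/k$, we also have $L_{k+1}\ge(d/k)L_k$. Iterate these bounds and use $\prod_{k=i}^{j-1}(k/j)\le e^{-(j-i)^2/(2j)}$.

(ii) In the integrals defining $L_k(d)$ and $M_k(d)$, discard $[0,z]$ and shift the variable by $z$. Then use $f_k(x+z)\ge e^{-z}f_k(x)$ and $h_d(x+z)=h_{d-z}(x)+rz$.

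(iii) Let $Y_k$ have density proportional to $x^{k-1}e^{h_d(x)-x}$. Then

$$
q_k=\frac{k}{EY_k}=E\frac{k}{Y_{k+1}} .
$$

Because $h_d(x)-bx$ is nondecreasing, $EY_k\ge k/(1-b)$. Given $Y_k>d$, the excess $Y_k-d$ is the residual life of an Erlang variable with $k$ phases of rate $1-b$. Hence $EY_k\le d+k/(1-b)$.

Given $Y_k<d$, the variable $d-Y_k$ has density proportional to $(d-y)^{k-1}e^{-(r-1)y}$ on $(0,d)$. For $r>1$ its mean is at most $1/(r-1)$, so $EY_k\ge d-1/(r-1)$.

For the remaining bound, note that $k/Y_{k+1}\le k/d$ on $\{Y_{k+1}\ge d\}$. When $r\le1$, integration by parts gives

$$
E\Big[\frac k{Y_{k+1}}\,\Big|\,Y_{k+1}<d\Big]=1-r+\frac{d^ke^{-(1-r)d}}{\int_0^dx^ke^{-(1-r)x}dx}\le1-r+\frac{k+1}d .
$$

When $r>1$, the conditional law is stochastically larger than for $r=1$, so the bound $(k+1)/d$ applies.

(iv) The first claim follows from $EY_{k+1}=EY_k^2/EY_k\ge EY_k$. For the second, write

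$$
M_{k+1}(d)=e^{r(d-m)}\int_{-d}^\infty e^{\min(ry,by)}f_{k+1}(d+y)\,dy .
$$

Since $f_{k+1}'=f_k-f_{k+1}$ and $f_{k+1}(0)=0$, differentiation gives $(\ln M_{k+1})'=r-1+q_k$. By (ii), $(\ln M_k)'\ge r-1$. Subtracting proves the claim. ∎

**Proof of Lemma 4.** We omit the argument $\tau$. The concave function $\psi(x)=\tau(1-e^{-x})-x$ vanishes at $0$ and $w$, and has maximum $J$ at $x=\ln\tau$. Thus $w>\ln\tau$, which gives $w>\tau-1>J$.

Minimizing over all $\theta<1$ shows that $\kappa\ge r\tau-J$. If $r\ge w/\tau$, it follows that $(\kappa+J)/\kappa\le w/(w-J)$.

If $r<w/\tau$, then $\alpha<w$. Substituting $\theta=1-e^{-x}$ gives

$$
\kappa\ge\alpha-\max_{0\le x\le\alpha}\{\psi(x)-\psi(\alpha)\}.
$$

The maximum is zero when $\alpha\le\ln\tau$. Otherwise concavity gives $\psi(\alpha)\ge J(1-\alpha/w)$, so the maximum is at most $J\alpha/w$. Hence $\alpha/\kappa\le w/(w-J)$.

For $l=1$ and $r=w/\tau$, we have $\alpha=w$ and $1-1/\tau\in[0,r]$, so $\kappa=w-J$.

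Finally, $\tau=\frac w2+\frac w2\coth\frac w2$ is convex and increasing in $w$, with limit $1$ at $w=0$. Therefore $J(\tau)$ is convex in $w$ and vanishes at $w=0$, so $J/w$ is nondecreasing. ∎

## Appendix B

Define

$$
\Psi(k)=\sum_{i=0}^{k-1}\rho^i(\ell_k-\ell_i),\qquad \Phi(k)=\sum_{i=0}^{k-1}\rho^i(v_i-v_k).
$$

Both are nondecreasing for $k\ge1$, and direct calculation gives

$$
H(k)-H(k-1)=\frac{\rho^k(p-\Psi(k))}{s_{k-1}s_k},\qquad Z(k)-Z(k-1)=\frac{\rho^k(p-\Phi(k))}{s_{k-1}s_k}. \tag{2}
$$

By Lemma 1 and (2), $H$ and $Z$ have maximizers even when $\overline n=\infty$. For $\rho>1$ so do $H_c\le H$ and $Z_c\le Z$, because $H$ and $Z$ then tend to $-\infty$.

For $\rho>1$ we have $\rho^k\le s_k\le\rho^k/\delta$, and hence $1/s_k-1/s_{k+1}\ge\delta^2\rho^{-k}$. Also, for $V=H$ or $V=H_c$,

$$
\frac p{s_k}+\delta\ell_k\le p-V(k)\le\frac p{s_k}+\ell_k . \tag{3}
$$

For $k\ge1$, (3) also holds for $V=Z$, with $p+1/r$ in place of $p$ and $\eta_k=1/r-v_k$ in place of $\ell_k$. Note that $\eta_k=\inf_{d\le d_k}\{M_k(d)/r+lL_k(d)\}$.

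### B.1 Dynamic quotation

**Proof of Proposition 1.** For the two profit problems, put $k_0=rm/\kappa(t)$ and $\xi_k=\ell_k$. For the social problem, put $k_0=rm/(\kappa(t)+\ln\rho)$ and $\xi_k=\eta_k$. By (3), in each case the optimal threshold minimizes a loss that is within constant factors of $\rho^{-k}+\xi_k$.

The threshold $k=\lfloor k_0\rfloor$ is feasible. By Lemma 2, the quote $kt$ is accepted in position $k$, and in the social case $M_k(kt)\le\rho^{-k}$. Thus $\xi_k=O(k\rho^{-k})$. The optimal loss is therefore $O(k_0\rho^{-k_0})$, and every optimal threshold is at least $(1-o(1))k_0$.

Now fix $0<\varepsilon<t-1$, and put $k=\lceil(1+\varepsilon)k_0\rceil$ and $\tau=t/(1+\varepsilon)$. We may assume that $k\le\overline n$. Since $J(x)/x$ is strictly increasing for $x>1$, we have $(1+\varepsilon)J(\tau)<J(t)$. Since the minimizer defining $\kappa(\tau)$ is positive, we have $(1+\varepsilon)\kappa(\tau)>\kappa(t)$. Lemma 2 gives

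$$
L_k(k\tau)\ge\rho^{-k_0}e^{\Omega(m)},\qquad M_k(k\tau)\ge e^{k_0\kappa(t)-rm}e^{\Omega(m)} .
$$

In the profit problems the second bound exceeds one, so $d_k<k\tau$. In the social problem it equals $\rho^{-k_0}e^{\Omega(m)}$, and every quote lies on one side of $k\tau$. In all cases $\xi_k\ge\rho^{-k_0}e^{\Omega(m)}$. As $\xi$ is nondecreasing, no threshold from $k$ onward is optimal. ∎

**Proof of Proposition 2.** Write $n=n_P$ and $N=n_S+1$. We pass to subsequences freely. Assume that $N/n\to\sigma<1$, since otherwise there is nothing to prove, and that $k^*/n\to y\in[0,\infty]$. Then $\underline n<N<n\le\overline n$, and (2) gives

$$
\Psi(j)\le p\le\Phi(N)\qquad(1\le j\le n). \tag{4}
$$

Since $v_0=0$ and $v_i\le1/r$, the right inequality implies

$$
p+\frac1r\le s_{N-1}\Big(\frac{M_N(d)}r+lL_N(d)\Big)\qquad\text{whenever }M_N(d)\le1 . \tag{5}
$$

*Case 1: $y\le\sigma$.* By Lemma 1, uniformly in $i$,

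$$
\frac{\ell_n-\ell_i}{\gamma n}=1-\max\{i/n,y\}+o(1)\quad(0\le i<n),
$$

$$
\frac{v_0-v_N}{\gamma n}\le\sigma-y+o(1),\qquad \frac{v_i-v_N}{\gamma n}\le\sigma-\frac in+o(1)\quad(1\le i<N).
$$

We substitute these in $\Psi(n)\le\Phi(N)$.

- For $\rho<1$ we obtain $\frac{1-y}{1-\rho}\le\sigma-y+\frac{\rho\sigma}{1-\rho}$. Thus $1\le\sigma+\rho y\le(1+\rho)\sigma$.
- For $\rho=1$, Riemann sums give $(1-y^2)/2\le\sigma^2/2$. Thus $1\le2\sigma^2$.
- For $\rho>1$, the term $i=\lfloor(1+\sigma)n/2\rfloor$ of $\Psi(n)$ is $\Omega(\gamma n\rho^i)$, whereas $\Phi(N)=O(\gamma n\rho^N)$. This is impossible.

*Case 2: $y>\sigma$.* Since $N\alpha>rm\ge rk^*$, we have $\liminf\alpha/r>1$. So $r$ stays away from zero, and we may assume that $r\to r_0\in(0,\infty]$. Fix $x$ with $\sigma<x<\min\{y,1\}$, and let $j=\lfloor xn\rfloor$. Then $j\le k^*\le d_j<\infty$, and in particular $\ell_j>0$.

*(a) The limit $r_0$ is finite.* Otherwise $z=\ln(s_{N-1})/(r-1)=o(n)$, and Lemma 3(ii) gives $M_N(d_j-z)\le1/s_{N-1}$. By (5) and Lemma 3(i)–(ii),

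$$
p\le s_{N-1}e^z\,lL_N(d_j)=o(s_{N-1}\ell_j).
$$

But (4) gives $p\ge s_{N-1}(\ell_j-\ell_N)=(1-o(1))s_{N-1}\ell_j$, a contradiction. Hence $r_0<\infty$, and the left side of (5) stays away from zero.

*(b) The load exceeds one.* By Lemmas 1(iii) and 3(i), both $M_N(j)$ and $L_N(j)$ are $e^{-\Omega(n)}$. If $\rho\le1$, then $s_{N-1}\le n$, which contradicts (5).

*(c) The other parameters do not degenerate.* Let $rm/n\to K$, and suppose that $K=\infty$. From (1) and $\beta\le rm/k^*$,

$$
\frac1n\ln M_N(2tn)\le2rt-\Big(1-\frac N{k^*}\Big)\frac{rm}n\to-\infty .
$$

Also $L_N(2tn)\le ne^{-nJ(2t)}$, and $J(2t)>\ln\rho$. This contradicts (5), so $K<\infty$.

Next, $n\beta\le rm<N\alpha$. Thus $\beta$ is bounded, so $b$ stays away from one. Moreover $l$ stays away from zero, since otherwise $\alpha/\beta\to1$ along a subsequence, contrary to $\sigma<1$. We may therefore assume that $(r,l)$ converges to an admissible pair. From now on $\alpha$ and $\kappa$ refer to that pair. If $\alpha<\infty$, then $K\le\sigma\alpha$.

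*(d) The provider's last quote.* Let $d_n/n\to\tau_0\in[0,\infty]$. By (4) and Lemma 3(i),

$$
p\ge\rho^{n-1}(\ell_n-\ell_{n-1})\ge\rho^{n-1}\ell_n/n .
$$

If $\tau_0<\infty$, Lemma 2 therefore gives

$$
\ln p\ge n\big(\ln\rho-J(\max\{\tau_0,1\})\big)-o(n). \tag{6}
$$

On the other hand, $p\le\Phi(N)\le s_{N-1}(1/r+N)$, because $-v_N\le\ell_N\le N$. Since $\sigma<1$, this forces $\tau_0>1$.

Put $\tau=\min\{\tau_0,t\}$. For $1\le u<\tau$ we eventually have $M_n(nu)\le1$. Lemma 2 and continuity give $K\ge\kappa(\tau)$.

*(e) The social optimizer's alternative.* We claim that

$$
\sigma\ge\frac{\kappa(\tau)}{\kappa(\tau)+J(\tau)} .
$$

If not, there are $x'\in(\sigma,1)$ and $\tau'>\tau$ with $x'(\kappa(\tau')+J(\tau'))<K$. Let $i=\lfloor x'n\rfloor\ge N$ and $d=i\tau'$. For large $n$, Lemma 2 gives

$$
M_N(d)\le M_i(d)\le e^{-iJ(\tau')},\qquad L_N(d)\le ie^{-iJ(\tau')} .
$$

By (5),

$$
p+1/r\le\exp\{x'n(\ln\rho-J(\tau'))+o(n)\}.
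$$

If $\tau=t$, the right side tends to zero, contrary to (a). If $\tau<t$, then $\tau=\tau_0$ and the inequality contradicts (6). This proves the claim.

Combining (c), (d), (e) and Lemma 4, and using $\tau\le t$, we obtain

$$
\frac1\sigma\le\frac{\min\{\alpha,\ \kappa(\tau)+J(\tau)\}}{\kappa(\tau)}\le\Gamma(\rho).\qquad∎
$$

**Proof of Proposition 3.** Here $\gamma=1$, $k^*=m$ and $\overline n=\infty$. Since $r<\alpha=r+O(r^2)$, we have $\underline n=N$ for large $N$. For $1\le i\le N$,

$$
v_i\ge B_i(\infty)=\frac{1-e^{i\alpha-rm}}r\ge m-i-O(1),
$$

and $v_m\le0$ by Lemma 1. Hence $\Phi(m)\ge(1-o(1))\rho m/(1-\rho)$ if $\rho<1$, and $\Phi(m)\ge(1-o(1))m^2/2$ if $\rho=1$.

The function $\Phi$ depends on $R$ and $p$ only through $m$, so we may take $p=\Phi(m)-1$. Then (2) gives $n_S=N$. It also gives $p\le\Psi(n)$ for $n=n_P+1\ge m$. By Lemma 1,

$$
\Psi(n)\le\frac{n-m+\sqrt n}{1-\rho}\quad(\rho<1),\qquad \Psi(n)\le\frac{n^2-m^2}2+O(n^{3/2})\quad(\rho=1).
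$$

In both cases $n\ge(\Gamma(\rho)-o(1))m$. ∎

### B.2 Single quotation

Let $W(k)=1+rp-rZ_c(k)$, so that $n_{S_c}$ minimizes $W$. For $\underline n\le k<\overline n$, put

$$
T(k)=\frac1{s_k}\sum_{i=1}^k\rho^iM_i(d_{k+1}).
$$

Monotonicity of $M_i$ gives the left inequality below, and letting $d\downarrow d_{k+1}$ gives the right one:

$$
0\le W(k)-\frac{1+rp}{s_k}-T(k)\le r\ell_{k+1}. \tag{7}
$$

Since $M_{k+1}(d_{k+1})=1$, we have $M_i(d_{k+1})=\prod_{j=i}^kq_j(d_{k+1})$.

**Proof of Proposition 4.** Here $\underline n=0$. By Lemma 3(ii), $e^{-rm}\le M_k(0)\le e^{-(r-1)d_k}$. Thus $d_k\le D$ for $1\le k\le\overline n$.

Let $1\le k\le3\log_\rho m+1$. For large $m$ we have $d_k\ge k^*\ge k$. Lemma 2, with $\theta=1-1/m$ in the definition of $\kappa$, gives

$$
rm\le(r-1+1/m)d_k+k\ln m .
$$

Hence $d_k=D-O(\ln^2m)$, and $\ell_k=e^{-\Omega(m)}$ by Lemma 2.

By Lemma 3(iii), $i/q_i(d_{k+1})=D+O(\ln^2m)$ for $1\le i\le k\le3\log_\rho m$. Therefore $T(k)=(\delta+O(\rho^{-k}))k/D+o(1/m)$. From (7), uniformly for $0\le k\le3\log_\rho m$,

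$$
W(k)=\frac{1+rp+o(1)}{s_k}+\frac{\delta k}D+o(1/m). \tag{8}
$$

Any quote that induces a threshold $k>2\log_\rho m$ has $d\le D$ and $M_{k+1}(d)>1$. By Lemma 3(iii),

$$
W(k)\ge\frac{\delta k}{D+k/(1-b)}\ge(2-o(1))\frac{\delta\log_\rho m}D .
$$

This exceeds $W(\lceil\log_\rho m\rceil)$, so the optimal $k$ is at most $2\log_\rho m$.

By (8), $W(k)\le W(k+1)$ forces $\rho^k\ge(1-o(1))\delta(1+rp)D$. In particular $k\to\infty$, so $1/s_{k-1}-1/s_k\sim\delta^2\rho^{-(k-1)}$. Then $W(k)\le W(k-1)$ forces $\rho^{k-1}\le(1+o(1))\delta(1+rp)D$. ∎

**Proof of Proposition 5.** Write $n=n_{P_c}$ and $N=n_{S_c}$. It suffices to consider subsequences with $\rho^N=O(n)$. Then $N=O(\ln n)$, and $\underline n\le N<N+2\le n\le\overline n$.

*Step 1: compensation is negligible.* By (3) and the optimality of $n$,

$$
\delta\ell_n\le p\rho^{-j}+\ell_j\qquad(N\le j\le n). \tag{9}
$$

For $j=\lfloor\delta n/2\rfloor$, Lemma 3(i) gives $\ell_j\le\delta\ell_n/2$. Hence

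$$
\ell_n\le pe^{-\Omega(n)}. \tag{10}
$$

We also have $k^*>n/2$ eventually. Otherwise Lemma 1 gives $\ell_n\ge m$. Admitted customers have $0\le B_i\le m$, so $Z_c(N)\ge Z_c(N+1)$ would imply

$$
p\delta^2\rho^{-N}\le m+\ell_n\le2\ell_n,
$$

contrary to (10).

*Step 2: the social optimizer's marginal condition.* Put $d=d_{N+2}$ and $q=M_{N+1}(d)=q_{N+1}(d)$. Both $d$ and $m$ are at least $k^*>n/2$.

From $(N+1)\alpha>rm$ we get $\alpha/r=\Omega(n/\ln n)$. Thus $\liminf r\ge1$ and $(1-r)^+=e^{-\alpha}=o(1/n)$. By Lemma 3(iii), uniformly for $1\le i\le N+1$ and finite $u\ge d$,

$$
q_i(u)\le\frac{N+2}d+o(1/n)=O\Big(\frac{\ln n}n\Big). \tag{11}
$$

By (7), (10) and $W(N)\le W(N+1)$,

$$
(1+rp/2)\,\delta^2\rho^{-N}\le T(N+1)-T(N)\le q . \tag{12}
$$

From (11), (12) and $\rho^N=O(n)$ we conclude that

$$
N\to\infty,\qquad p=O(\ln n),\qquad q=\Omega(1/n),\qquad d=O(n\ln n).
$$

*Step 3: risk aversion exceeds one.* By Lemma 3(iii), $q\le1-b$. So $\theta=\min\{r,1-q\}$ is admissible in the definition of $\kappa$. Since $M_{N+2}(d)=1$, Lemma 2 gives

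$$
rm\le(r-\theta)d+(N+2)\ln(1/q)=(r-\theta)d+O(\ln^2n).
$$

Thus $r-\theta=\Omega(1/\ln n)$, which forces $\theta=1-q$. It follows that $r-1=\Omega(1/\ln n)$ and $l>1-1/r=\Omega(1/\ln n)$.

*Step 4: the increment of $T$.* Let $d'=d_{N+1}<\infty$. Lemma 3(ii) gives $q\le e^{-(r-1)(d'-d)}$, so $d'-d=O(\ln^2n)$. By Lemma 3(iv) and (11),

$$
q_N(d')\ge q_N(d)\,e^{-O(\ln^3n/n)}\ge\frac N{N+1}\,q-o(1/n).
$$

Now $T(N)\ge\delta q_N(d')$. Also, since $\rho^{-N}=O(q)$,

$$
T(N+1)\le\big(\delta+O(\rho^{-N})\big)q+q\,q_N(d)=\delta q+o(1/n).
$$

Substituting in (12), and using (11) and $N\to\infty$, gives

$$
\delta\rho^{-N}\le\frac q{N+1}+o(1/n)\le\frac1d+o(1/n). \tag{13}
$$

*Step 5: the provider's quote.* If $d_n\le n$, Lemma 2 gives $\ell_n\ge l/(e\sqrt n)$. This contradicts (10) and the bounds on $p$ and $l$. So $d_n>n$.

For fixed $x\in(0,1)$ and $j=\lfloor xn\rfloor$, Lemma 3(i) now gives $\ell_j=o(\ell_n)$. By (9), $\ell_n=O(p\rho^{-xn})$. As $x$ is arbitrary, $L_n(d_n)\le\rho^{-n+o(n)}$. The lower bound in Lemma 2 then implies $d_n\ge(t-o(1))n$.

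Since $d\ge d_n$, (13) yields $\delta\rho^{-N}\le(1+o(1))/(tn)$. ∎

### B.3 Effects of risk aversion

**Proof of Proposition 6.** Compensation is now a pure transfer, so $Z_c=Z$ and $v_k=m-k$ for $k\ge1$. Also $\ell_k=(k-m)^+$ and $\underline n=\lfloor m\rfloor$. Let $N=n_S+1>m$, and suppose that some $n>N$ maximizes $V\in\{H,H_c\}$. By (2),

$$
p\le\Phi(N)\le\sum_{i=0}^{N-1}\rho^i(N-i)\le\rho^{N-1}/\delta^2 .
$$

Since $d_n\le d_{n-1}$, we have $s_nV(n)\le s_{n-1}V(n-1)+\rho^n(p-\ell_n)$. Optimality of $n$ and (3) give

$$
p-\ell_n\ge V(n-1)\ge p-p/s_{n-1}-\ell_{n-1}.
$$

As $\ell_n-\ell_{n-1}=1$, it follows that $p\ge s_{n-1}\ge\rho^{n-1}$. Hence $\rho^{n-N}\le\delta^{-2}$. ∎

**Proof of Proposition 7.** Since $\alpha-\beta>r-b$, we have $r\gamma/\alpha<1$. Fix $x\in(r\gamma/\alpha,1)$. The threshold $k=\lfloor xk^*\rfloor$ is feasible. For $d=(k+k^*)/2$, Lemmas 1(iii) and 2 give $M_k(d)\to0$ and $L_k(d)\to0$. Thus $\eta_k\to0$, and $S^*\to p+1/r$ by (3).

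(i) The limit of $S_c^*$ follows from (8). Since $\underline n=0$, the provider's dynamic quotes leave every customer zero utility. The social benefit then equals the profit, which is at most $p$.

(ii) Since $h_d(x+z)\le h_d(x)+rz$, we have $M_{i+1}\le M_i/(1-r)$. A quote inducing threshold $k$ has $M_{k+1}>1$. Hence $M_i>(1-r)^{k+1-i}$, and so $B_i\le k+1-i$. Therefore

$$
Z_c(k)\le p+\frac1{s_k}\sum_{i=1}^k\rho^i(k+1-i)\le p+\frac1\delta .\qquad∎
$$
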